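# On Eliciting Smoothed Circuit Preferences with Polynomially Many Value Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The valuations known to be elicitable with polynomially many value queries, such as read-once formulas and Toolbox DNF, are highly structured. Reading each item twice can already force exponentially many queries. We show that no restriction on the wiring is needed once the numbers in the preferences are slightly random.

A *toolbox circuit* is an arbitrary circuit of two-input Boolean gates over the items, with a value attached to each node. A bundle is worth the total value of the nodes it turns on. Suppose the circuit has $m$ nodes and depth $d$, and the value of every node, including those worth zero, is randomly perturbed by an inverse-polynomial amount. We prove that $O(dm^2\log^2 m)$ value queries then recover the valuation on *all* bundles with high probability. The answers may contain adversarial errors of a smaller inverse-polynomial size $\delta$, in which case the result is accurate to $O(\delta m\log m)$. For integer values perturbed over a large enough polynomial range, exact answers give exact recovery, and hence an optimal allocation.

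The elicitor runs in polynomial time given an NP oracle, and polynomial time without one would imply NP = RP. We also show that $\Omega(m^2)$ queries are necessary, and that exponentially many are necessary if the perturbation is removed or a single gate may have unbounded fan-in.

**Categories and Subject Descriptors:** F.2.0 [Analysis of Algorithms and Problem Complexity]; J.4 [Social and Behavioral Sciences]: Economics; I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Economics, Theory

**Keywords:** combinatorial auctions, preference elicitation, learning, smoothed analysis

## 1. INTRODUCTION

A bidder in a combinatorial auction with $n$ items has a value for each of $2^n$ bundles. For general preferences, finding a good allocation takes exponential communication [15]. One hopes to do better when preferences have short descriptions. But a bidder can rarely state such a description. She can more plausibly answer a *value query*, which asks what one bundle is worth.

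Zinkevich, Blum and Sandholm [23] showed that polynomially many value queries suffice for two classes. One is read-once formulas over gates such as SUM, MAX and ALL. The other is Toolbox DNF, where each of several tasks has a value and requires a set of items. They asked how general a class can be elicited in this way. Later work found further classes [18], separated elicitation from learning [5], and reached richer languages by adding demand queries [12]. For value queries, the obstacle is an example of Angluin [2]: a read-twice formula can hide one exceptional bundle among exponentially many.

In this paper we show that this obstacle disappears under smoothed analysis [19]. Consider a carrier bidding for licenses and network links. A city license, together with either of two links, lets it offer local service. Local service in two cities lets it offer a regional plan, which may in turn be needed for several national contracts. Each capability brings some revenue and also enables others. We model this by a circuit with a value on every node, and call it a *toolbox circuit*. This is essentially the language of Boutilier and Hoos [6], which attaches prices to subformulas, with two-input Boolean connectives and shared subformulas. It is also universal: any circuit that computes a valuation in binary becomes a toolbox circuit when we give the output bits their place values and all other nodes value zero.

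We let an adversary choose the circuit and the values, and then perturb each value slightly. Our main result is that the perturbed valuation can be elicited, on every bundle, with polynomially many queries. The elicitor is told nothing about the wiring. Both the perturbation and the accuracy of the answers can be inverse-polynomial, so for bounded values each answer needs only $O(\log m)$ bits. The perturbation must reach every node, so the result complements the worst-case guarantees of [23] and does not replace them.

The closest earlier results concern a single layer of gates. Wendler et al. [21] learn sparse polynomials with generic coefficients from value queries, and Erginbas et al. [8] reduce the number of queries for low degree. Kocaoglu et al. [11] learn sparse sums of parities with perturbed coefficients. For layered models, Abbe et al. [1] learn "staircase" polynomials under the uniform distribution. Daniely [7] learns arbitrary circuits when each example carries many auxiliary labels derived from the internal gates. Both guarantee small error on random inputs, which does not suffice for allocation, since the best bundle may be a rare one. We receive one number per query and must be accurate everywhere.

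The difficulty is that each answer mixes all the nodes together. With polynomially many *digits* of precision, lattice reduction can undo such a mixture, as in the hidden subset sum problem [14]. With logarithmically many digits, the values satisfy many small integer relations by the pigeonhole principle, and that approach fails. Our main tool is a *filter* that works at low precision. From one noisy combination of hidden Boolean vectors, it produces a test that accepts all of them and accepts only a low-dimensional set of Boolean vectors. With high probability the test does not depend on the coefficients of the combination, so it can safely be used to choose the next queries.

Several ingredients are borrowed. Building a basis layer by layer from products appears in Livni et al. [13]. Gajulapalli [9] reconstructs circuits from truth tables using a test that accepts all true gates and few others. Measuring a fitting procedure by its response to added noise goes back to Stein [20] and Ye [22], and Rifai et al. [16] read tangent directions from the Jacobian of an encoder. Randomly shifted rounding is due to Saks and Zhou [17].

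Section 2 proves the main theorem from the filter, which Section 3 constructs. Sections 4 and 5 treat more general gates and allocation, and Section 6 gives lower bounds. Together, the results answer the question of [23] in the smoothed setting: for two-input gates, a small circuit is all the structure needed to make the number of queries polynomial.

## 2. ELICITING TOOLBOX CIRCUITS

We identify bundles with vectors $x\in\{0,1\}^n$.

**DEFINITION 1.** *A **toolbox circuit** has nodes $g_1,\dots,g_m$ and real values $w_1,\dots,w_m$. The first $n$ nodes are the items $x_1,\dots,x_n$, and have depth zero. Each later node is any Boolean function of two earlier nodes, and its depth is one more than the larger of their depths. The valuation is*
$$v(x)=\sum_{j=1}^m w_jg_j(x).$$

With AND and OR gates and nonnegative values, $v$ is monotone and the empty bundle is worth zero. Our upper bounds do not need these properties.

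We use the bounded-density model of smoothed analysis [4], and allow the values to be correlated.

**DEFINITION 2.** *A random vector $w$ is **$\phi$-smooth** if, conditioned on $w_1,\dots,w_{j-1}$, each $w_j$ has a density bounded by $\phi$.*

For example, one may add independent uniform numbers from $[0,1/\phi]$ to arbitrary values. This changes $v$ by at most $m/\phi$ on each bundle. The circuit is fixed before $w$ is drawn.

An answer is *$\delta$-accurate* if it is within $\delta$ of the true value. The errors may depend on $w$ and on everything that has happened so far.

**THEOREM 1.** *There is an absolute constant $c$ for which the following holds. Let $v$ be given by an unknown toolbox circuit with at most $m\ge2$ nodes, depth at most $d$ (where $1\le d\le m$), and $\phi$-smooth values. Let $0<\eta<1$, and let the answers be $\delta$-accurate for some $\delta\le(\eta/m)^c/\phi$.*

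*Given $m,d,\phi$ and $\eta$, one can ask $O(dm^2\log^2m)$ value queries and output $\hat v$ such that, with probability at least $1-\eta$,*
$$|\hat v(x)-v(x)|=O(\delta m\log m)\quad\text{for every bundle }x.$$
*With an NP oracle, the running time is polynomial in $m$, $1/\eta$ and the lengths of the numbers involved. Evaluating $\hat v$ takes polynomial time and no oracle.*

The probability is over $w$ and the elicitor's coins. We may assume there are exactly $m$ nodes, by appending constant-zero gates with smooth values.

The outline of the proof is as follows. The circuit itself may not be identifiable, so we look for a small linear space of functions that contains its nodes. Suppose we have such a space for the nodes of depth less than $t$. Every node of depth $t$ lies in the span of products of two of its members. This step squares the dimension, and cannot simply be repeated. We therefore query enough bundles to distinguish all functions in the larger space, and use the filter to bring the dimension back down.

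**LEMMA 1 (FILTER).** *Let $\mathcal G$ be a known set of at most $e^L$ matrices in $\{0,1\}^{q\times m}$, let $0<\eta<1$, and put*
$$B=16\bigl(L+m\ln(11mq^2)\bigr)+18.$$
*There is a randomized procedure that takes $y\in\mathbb R^q$ and returns a set $P\subseteq\{0,1\}^q$. One of its random choices is a number $\beta$. For every $G\in\mathcal G$ and every $\beta$ there is a set $P(G,\beta)$ with these properties.*

1. *It contains every column of $G$.*
2. *Its span has dimension at most $16B$.*
3. *Suppose $w$ is $\phi$-smooth, $(w,y)$ is independent of the procedure's coins, and $\|y-Gw\|_\infty\le\delta_0$, where $\delta_0=1/(\phi\cdot\mathrm{poly}(m,q,1/\eta))$. Then $P=P(G,\beta)$ with probability at least $1-\eta$.*

The proof is in Section 3. It matters that $P(G,\beta)$ does not depend on $w$. Otherwise the next queries would depend on $w$, and the filter could not be applied to them.

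The next lemma is the barycentric spanner of Awerbuch and Kleinberg [3].

**LEMMA 2.** *Let $W$ be a $k$-dimensional space of real functions on bundles. There are bundles $X_1,\dots,X_k$ and functions $c_1,\dots,c_k$, with $|c_j(x)|\le2$, such that $f(x)=\sum_jc_j(x)f(X_j)$ for all $f\in W$ and all $x$.*

PROOF. Take a basis $f_1,\dots,f_k$ and bundles for which the matrix $(f_i(X_j))$ is nonsingular. While replacing one bundle by another more than doubles the absolute determinant, do so. When this stops, Cramer's rule gives the coefficients. □

We call these bundles an *interpolating set* for $W$, and choose it by a fixed deterministic rule. A function in $W$ that vanishes on it is zero.

We now describe the algorithm. There are at most $(16m^2)^m$ circuits with $m$ nodes, so put $L=m\ln(16m^2)$. Choose $D=O(m\log m)$ such that $16B+1\le D$ for all $q\le D^2$. Let $U_0$ be the span of the constant $1$ and the items. For $t=1,\dots,d$, do the following.

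1. Let $W_t$ be the span of all products of two members of $U_{t-1}$. Query an interpolating set $Q_t$ for $W_t$.
2. Apply the filter to the answers, with failure probability $\eta/d$ and a fresh number $\beta_t$. The set $\mathcal G$ consists of the matrices of node outputs on $Q_t$, over all circuits with $m$ nodes. Say that a Boolean function *passes test $t$* if its vector of outputs on $Q_t$ is in the returned set.
3. Call a circuit with $m$ nodes *$t$-live* if, for each $s\le t$, all its nodes of depth at most $s$ pass test $s$. Let $U_t$ be the span of $1$ and all nodes of depth at most $t$ in $t$-live circuits. Give up if $\dim U_t>D$.

Finally, query an interpolating set $X_1,\dots,X_k$ for $U_d$. If the answers are $y_1,\dots,y_k$, output $\hat v(x)=\sum_jc_j(x)y_j$.

Let $G_t$ be the matrix of the true circuit on $Q_t$. Define the *ideal run* to be the same algorithm with the filter's output in round $t$ replaced by $P(G_t,\beta_t)$. It is determined by the true circuit and the numbers $\beta_t$.

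**LEMMA 3.** *In the ideal run, for every $t$, we have $\dim U_t\le D$, and $U_t$ contains every true node of depth at most $t$.*

PROOF. We use induction on $t$; the case $t=0$ is clear. Since $\dim U_{t-1}\le D$, we have $|Q_t|\le D^2$.

A $t$-live circuit is also $(t-1)$-live, so its nodes of depth less than $t$ lie in $U_{t-1}$. A Boolean function of two bits $a,b$ is a linear combination of $1,a,b,ab$. Since $1\in U_{t-1}$, all nodes of depth at most $t$ in the circuit lie in $W_t$.

Restriction to $Q_t$ is injective on $W_t$, and it maps these nodes into $P(G_t,\beta_t)$. Property 2 of the filter gives $\dim U_t\le16B+1\le D$. By property 1, the true circuit is $t$-live. □

**Proof (of Theorem 1):** Choose $c$ so that $(\eta/m)^c/\phi\le\delta_0$ for all $q\le D^2$ and failure probability $\eta/d$. We bound the probability that the real run first departs from the ideal run in round $t$.

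Condition on $\beta_1,\dots,\beta_{t-1}$. This fixes the ideal $Q_t$ and $G_t$, and does not change the distribution of $w$. Let $y$ be the vector of real answers in round $t$ if the runs have agreed so far, and let $y=G_tw$ otherwise. Then $\|y-G_tw\|_\infty\le\delta$, and $(w,y)$ is independent of the coins of round $t$. By property 3, the runs first differ in this round with probability at most $\eta/d$.

Thus with probability at least $1-\eta$ the runs agree throughout. Then $v\in U_d$ by Lemma 3, and Lemma 2 gives $|\hat v(x)-v(x)|\le2D\delta$ for all $x$. The number of queries is at most $dD^2+D$. The running time is treated in Appendix B. □

**COROLLARY 1.** *Suppose each value is an arbitrary integer plus an independent uniform element of $\{1,\dots,N\}$, where $N\ge m(m/\eta)^c$, and the answers are exact. Then $v$ is recovered exactly with probability at least $1-\eta$.*

PROOF. For the analysis, add an independent uniform number from $[0,1)$ to each value. The new values are $(1/N)$-smooth, and the answers are $m$-accurate for them. So with probability at least $1-\eta$, the space $U_d$ contains every node. It then contains the original $v$, which the last step interpolates exactly. □

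## 3. FILTERING CANDIDATE GATES

The vector $y\approx Gw$ is only one point in the column space of $G$. However, multiplying it by a large random scalar and reducing modulo $1$ gives a nearly uniform point of the torus $\{Gu\bmod1\}$. Different scalars give points that are nearly pairwise independent, which is enough to estimate averages over the torus.

We average the Jacobian of the residual left by fitting the best candidate to a noisy point. The residual is periodic, so its average derivative along each column of $G$ is zero. There are too few candidates to fit much of the noise, so the Jacobian is close to the identity. These two facts confine the columns to a small space.

Put $\tau=1/(11q)$ and $M=11mq^2$, and define
$$\Lambda=\{G'u+k:\ G'\in\mathcal G,\ u\in\tfrac1M\mathbb Z^m,\ k\in\mathbb Z^q\}.$$
This is a union of at most $e^LM^m$ cosets of $\mathbb Z^q$. Let $r(z)$ be the shortest vector in $z-\Lambda$, with ties broken lexicographically. Then $r$ is $\mathbb Z^q$-periodic and $\|r\|_\infty\le1/2$.

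Let $\xi$ be a standard Gaussian vector in $\mathbb R^q$, and let $u$ be uniform in $[0,1)^m$. Define the $q\times q$ matrices
$$F(y)=\frac1\tau\,\mathbb E_\xi\bigl[r(y+\tau\xi)\,\xi^{\top}\bigr],\qquad K=\mathbb E_u\,F(Gu).$$
Unmarked vector norms are Euclidean, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

**LEMMA 4.** *Each entry of $F$ is bounded by $1/(2\tau)$ in absolute value and is $\tau^{-2}$-Lipschitz. Moreover, $KG=0$.*

PROOF. The first bound follows from $\|r\|_\infty\le1/2$. Differentiating the Gaussian density shows that the derivative of $F_{ij}$ in a unit direction $a$ is
$$\tau^{-2}\,\mathbb E\bigl[r_i(y+\tau\xi)\,(\xi_j\langle a,\xi\rangle-a_j)\bigr],$$
which has absolute value at most $\tau^{-2}$.

In the same way, $F$ is the Jacobian of the smooth periodic map $\bar r(y)=\mathbb E\,r(y+\tau\xi)$. If $g$ is column $j$ of $G$, then $F(Gu)g=\frac{\partial}{\partial u_j}\bar r(Gu)$. Since $g$ is an integer vector, this integrates to zero over $u_j\in[0,1]$. □

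**LEMMA 5.** $\|I-K\|_{\mathrm F}^2\le B$.

PROOF. By convexity it suffices to prove the bound for $F(y)$, where $y=Gu$ is fixed. For $p\in\Lambda$ write $\zeta_p=(p-y)/\tau$. The vector
$$\zeta=\xi-r(y+\tau\xi)/\tau$$
is the $\zeta_p$ closest to $\xi$, and $I-F(y)=\mathbb E[\zeta\xi^\top]$. The coordinates of $\xi$ are orthonormal random variables, so Bessel's inequality gives $\|I-F(y)\|_{\mathrm F}^2\le\mathbb E\|\zeta\|^2$.

Rounding $u$ to $\frac1M\mathbb Z^m$ moves $Gu$ by at most $m\sqrt q/M\le\tau$. Hence some fixed $p_0\in\Lambda$ has $\|\zeta_{p_0}\|\le1$. Expanding $\|\xi-\zeta\|^2\le\|\xi-\zeta_{p_0}\|^2$ gives
$$\tfrac12\|\zeta\|^2\le Z+1-2\langle\xi,\zeta_{p_0}\rangle,\qquad Z=\sup_{p\in\Lambda}\Bigl(2\langle\xi,\zeta_p\rangle-\tfrac12\|\zeta_p\|^2\Bigr).$$
The Gaussian moment generating function gives
$$\mathbb E\,e^{Z/8}\le\sum_{p\in\Lambda}e^{-\|\zeta_p\|^2/32}.$$

On one coset of $\mathbb Z^q$ this sum factors over the coordinates. The sum of a nonnegative unimodal function over a shift of $\mathbb Z$ is at most its maximum plus its integral. So each coset contributes at most $(1+\tau\sqrt{32\pi})^q\le(1+1/q)^q\le e$.

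By Jensen's inequality, $\mathbb EZ\le8(L+m\ln M+1)$. Therefore $\mathbb E\|\zeta\|^2\le2\,\mathbb EZ+2\le B$. □

The elicitor can estimate $K$ from $y$ alone. Given $0<\varepsilon<1$, put
$$T=\Bigl\lceil\frac{16}{\tau^2\varepsilon^2}\Bigr\rceil,\qquad R=\Bigl\lceil\frac{4mq}{\tau^2\varepsilon}\Bigr\rceil,\qquad A=\phi(mRT)^2,\qquad\delta_0=\frac1{AR}.$$
Draw $\alpha_1,\dots,\alpha_T$ uniformly from $[0,A]$ and standard Gaussian vectors $\xi^{(1)},\dots,\xi^{(T)}$, all independently. Let
$$\hat K=\frac1{T\tau}\sum_{s=1}^T r\bigl(\alpha_sy+\tau\xi^{(s)}\bigr)\,\xi^{(s)\top}.$$

**LEMMA 6.** *Under the assumptions of property 3 of Lemma 1, $\mathbb E|\hat K_{ij}-K_{ij}|\le\varepsilon$ for all $i,j$.*

The proof is in Appendix A.

**Proof (of Lemma 1):** Put $\gamma=1/(2q^4)$ and $\varepsilon=\eta\gamma/q^2$. Draw $\beta$ uniformly from $[0,\gamma)$. Round each entry of $\hat K$ down to the grid $\beta+\gamma\mathbb Z$, obtaining $\hat K'$, and return
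$$P=\{h\in\{0,1\}^q:\ \|\hat K'h\|\le1/(2q^2)\}.$$
Define $K'$ and $P(G,\beta)$ in the same way from $K$. Observe that $\|K'-K\|_{\mathrm F}\le q\gamma$.

For property 1, a column $g$ of $G$ has $Kg=0$. Hence $\|K'g\|\le q\gamma\sqrt q\le1/(2q^2)$.

For property 2, let $H$ be a matrix whose $k$ columns are linearly independent members of $P(G,\beta)$. The product of its singular values is $\sqrt{\det H^\top H}\ge1$, because $H$ has integer entries. Each singular value is at most $\|H\|_{\mathrm F}\le q$. So at least $k/2$ of them are at least $1/q$.

Each corresponding left singular vector $a$ satisfies
$$\|K'a\|\le q\|K'H\|_{\mathrm F}\le q\sqrt k/(2q^2)\le1/2,$$
and so $\|(I-K')a\|\ge1/2$. These vectors are orthonormal. With Lemma 5, this gives
$$k/8\le\|I-K'\|_{\mathrm F}^2\le(\sqrt B+1/2)^2\le2B.$$

For property 3, two numbers at distance $\Delta$ are rounded differently with probability at most $\Delta/\gamma$ over $\beta$. By Lemma 6 and a union bound, $\Pr[\hat K'\ne K']\le q^2\varepsilon/\gamma=\eta$. □

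## 4. ELICITING PREFERENCES OVER MORE GENERAL OPERATORS

The filter needs only a bound on the number of candidates, so the method covers other gates.

**THEOREM 2.** *Fix $k\ge1$. Let $\mathcal C$ be a known family of at most $e^L$ lists $(g_1,\dots,g_m)$ of Boolean functions of $n$ items. Suppose that in each list, every $g_j$ is either the AND of a set of items or agrees on all bundles with a real polynomial of degree at most $k$ in $g_1,\dots,g_{j-1}$.*

*Let $v=\sum_jw_jg_j$ for an unknown list in $\mathcal C$ and a $\phi$-smooth $w$. Let the answers be $\delta$-accurate, with $\delta\le1/(\phi\cdot\mathrm{poly}(n,m,L,1/\eta))$. Then $\mathrm{poly}(n,m,L)$ value queries determine $v$ to within $\mathrm{poly}(m,L)\,\delta$ on every bundle, with probability at least $1-\eta$.*

This includes gates with $k$ inputs. It includes the terms of a Toolbox DNF, with no values needed on parts of terms, and circuits built on such terms.

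It also includes circuits of two-input SUM, MAX and ALL gates, with any fan-out, whose wires carry integers in a polynomial range. In that case each pair of a wire and an integer must have its own smooth value. The indicator that a gate outputs a given integer is quadratic in the indicators for its inputs.

PROOF. Choose $D=\mathrm{poly}(m,L)$ with $32B+2\le D$, where $B$ is evaluated at $q=D^k$. We use $n+m$ rounds of the filter, each with failure probability $\eta/(n+m)$. The matrices $\mathcal G$ come from the lists in $\mathcal C$. The coupling in the proof of Theorem 1 applies unchanged, so we analyze the ideal run.

The first $n$ rounds find the ANDs, one item at a time as in [21]. Initially the only *survivor* is the empty set. In round $i$, the candidates are $S$ and $S\cup\{i\}$ for each survivor $S$. For each candidate $S'$, query the bundle $S'\cup\{i+1,\dots,n\}$. The new survivors are the empty set and the candidates whose ANDs pass the test.

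On the queried bundles, the ANDs of the candidates form a triangular matrix with unit diagonal. Hence there are at most $16B+1$ survivors. On the same bundles, the AND of any set $S$ agrees with the AND of $S\cap\{1,\dots,i\}$. By induction, this prefix survives for every AND in the true list.

Let $U_0$ be the span of the ANDs of the final survivors; it contains $1$. For $t=1,\dots,m$, let $W_t$ be the span of products of $k$ members of $U_{t-1}$. Query an interpolating set for it and apply the filter, obtaining test $t$. Call a list $t$-live if its ANDs lie in $U_0$ and, for each $s\le t$, its first $s$ functions pass test $s$. Let $U_t$ be spanned by $U_0$ and the first $t$ functions of the $t$-live lists.

As in Lemma 3, these functions lie in $W_t$ and span at most $16B$ dimensions. Thus $\dim U_t\le D$. The true list stays live, so $v\in U_m$, and Lemma 2 finishes the proof. □

## 5. ALLOCATION WITH TOOLBOX CIRCUITS

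Because our guarantee holds on every bundle, it carries over to welfare. It also lets one bidder's answers reduce the questioning of others, a direction suggested in [23].

**THEOREM 3.** *Suppose $b$ bidders each satisfy the assumptions of Theorem 1 with $\eta/b$ in place of $\eta$. With $O(dm^2\log^2m)$ value queries to each, one can find, with probability at least $1-\eta$, an allocation whose welfare is within $O(b\delta m\log m)$ of optimal. It is optimal if the answers are exact.*

*If the bidders share the same unknown circuit, only the first bidder's values need be smooth. Each other bidder may have arbitrary values, and is asked only $O(m\log m)$ queries.*

PROOF. Elicit each $\hat v_i$, and choose an allocation maximizing their sum. The estimated welfare of every allocation is within $2bD\delta$ of the truth, so the loss is at most $4bD\delta$.

If the circuit is shared, the space $U_d$ found for the first bidder contains every bidder's valuation. It suffices to ask the others about its interpolating set. □

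Without the first bidder's help, a bidder with arbitrary values can require exponentially many queries, as we show next.

## 6. PREFERENCES THAT ARE HARD TO ELICIT

**THEOREM 4.** *Consider randomized elicitors that, with probability at least $2/3$, achieve error less than $1/2$ on every bundle. They need the following numbers of queries in the worst case, even with exact answers.*

1. *Without smoothing, $\Omega\bigl(\binom n{n/2}\bigr)$ queries, even for AND/OR circuits with $3n-2$ nodes whose values all lie in $\{1,\dots,2n\}$.*
2. *With $1$-smooth values, $\Omega(2^{n/2})$ queries for AND/OR circuits with $O(n)$ nodes, if one gate may have unbounded fan-in.*
3. *With $1$-smooth values, $\Omega(m^2)$ queries for toolbox circuits with $m$ nodes and depth $O(\log m)$.*

PROOF. In each case we construct valuations
$$v_S(x)=v_0(x)+a\cdot[x=S],\qquad a\ge1,$$
where the hidden bundle $S$ is uniform in a family $\mathcal S$ and is independent of $v_0$ and $a$. Reveal $v_0$ and $a$ to the elicitor. An output with error less than $1/2$ identifies $S$, and each query tests only one possibility. So $s$ queries succeed with probability at most $(s+1)/|\mathcal S|$. We take $n\ge4$ to be even.

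For part 1, let $|S|=n/2$. Write
$$\psi=\Bigl(\bigwedge_{i\in S}x_i\Bigr)\wedge\Bigl(\bigvee_{i\notin S}x_i\Bigr)$$
as a read-once formula with $n-1$ two-input gates. For each gate $g$, with inputs $g^L$ and $g^R$, add a twin $g'$ that applies the opposite connective to the same inputs. Then $g+g'=g^L+g^R$. Let $\lambda_g$ be $2$ plus twice the distance from $g$ to the root, and set
$$v_S=2n\sum_ix_i+\sum_g\lambda_g\,(g+g'-g^L-g^R)+\bigwedge_{i\in S}x_i-\psi.$$
As a function, this is $2n\sum_ix_i+[x=S]$. Now collect the coefficient of each node. Each twin has value $\lambda_g$, each original gate has value $1$, $2$ or $3$, and each item has value between $2$ and $2n$.

Part 2 adapts Angluin's example [2]. Group the items into pairs. Use two-input gates to compute the indicator $h$ that some pair is complete, and also $x_i\vee h$ for each $i$. Let $S$ contain one item from each pair, and add the gate $\bigwedge_{i\in S}(x_i\vee h)$. It equals $h+[x=S]$. Give all nodes independent uniform values in $[1,2]$.

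For part 3, take $n=2\ell$ and split the items into two halves. For each half, compute the indicators of all $2^\ell$ assignments, using $O(2^\ell)$ gates and depth $O(\ell)$. Add the AND of one indicator from each half. It equals $[x=S]$ for one of $4^\ell=\Omega(m^2)$ bundles. Again give all nodes independent uniform values in $[1,2]$. □

Part 3 shows that Theorem 1 is optimal up to the depth and logarithmic factors.

Part 1 also shows that the errors must be small compared with the perturbation. Take $\phi>4m$ and add independent uniform numbers from $[0,1/\phi]$ to its values. If errors of size $m/\phi$ are allowed, the bidder can answer according to the unperturbed valuation. Achieving error $1/4$ then takes exponentially many queries.

**THEOREM 5.** *Suppose a randomized polynomial-time elicitor, with no NP oracle, achieves error at most $1/10$ on every bundle with probability $2/3$, for all toolbox circuits with $1$-smooth values and answers of inverse-polynomial accuracy. Then NP = RP.*

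PROOF. Given a satisfiable circuit, assign its nodes independent uniform values in $[0,1]$. Simulate the elicitor, answering from truncations of these values. Until it queries a satisfying assignment, its view is independent of the value of the output gate. So the probability that it makes no such query, yet is accurate to $1/10$ on a fixed satisfying assignment, is at most $1/5$. It therefore queries a satisfying assignment with probability at least $2/3-1/5$. □

## 7. CONCLUSIONS AND FUTURE WORK

In the worst case, value queries cannot elicit even read-twice formulas. We showed that they elicit every small circuit of two-input gates once all its node values are slightly perturbed, and that inverse-polynomial accuracy in the answers is enough.

Several questions remain. Our exponent $c$ is large, and we have not tried to optimize it. We do not know whether the factor $d$ in the query bound is needed. It would be useful to find broad subclasses that need no NP oracle at this level of accuracy. Finally, consider a sum of many overlapping read-once formulas in which only the value of each whole formula is perturbed. This would join the two classes of [23] without placing values on internal gates, and our results do not cover it.

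## APPENDIX

## A. ESTIMATING THE AVERAGE JACOBIAN

For the analysis only, draw independent uniform vectors $\rho^{(s)}\in[0,1/R]^m$, and put
$$u^{(s)}=\alpha_sw+\rho^{(s)}\bmod1.$$
The next lemma is a continuous analogue of the leftover hash lemma [10].

**LEMMA 7.** *For $s\ne s'$, the law of $(u^{(s)},u^{(s')})$ is within $L^1$ distance $1/T$ of the uniform law on $[0,1)^{2m}$.*

PROOF. Write $\alpha,\alpha'$ for the two scalars. Fix $j$, and condition on the first $j-1$ coordinates of $w$, $\rho^{(s)}$ and $\rho^{(s')}$. Let $\mu\le\phi$ be the conditional density of $w_j$; it does not depend on $\alpha$ or $\alpha'$. Let $\hat\mu(t)=\int\mu(z)e^{-2\pi itz}\,dz$. By Plancherel's theorem, $\int|\hat\mu|^2=\int\mu^2\le\phi$.

Let $\nu_k$ be the Fourier coefficients of the uniform density on $[0,1/R]$, viewed on the circle. Then $\sum_k|\nu_k|^2=R$.

Given also $\alpha$ and $\alpha'$, the pair $(u^{(s)}_j,u^{(s')}_j)$ has a density $p$ with Fourier coefficients $\hat\mu(k\alpha+k'\alpha')\,\nu_k\nu_{k'}$. If $k\ne0$, integrating over $\alpha$ gives
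$$\mathbb E|\hat\mu(k\alpha+k'\alpha')|^2\le\frac{\phi}{|k|A}\le\frac\phi A.$$
If $k'\neq0$, integrating over $\alpha'$ gives the same bound. By Parseval's identity, $\mathbb E\|p-1\|_2^2\le\phi R^2/A$. Hence $\mathbb E\|p-1\|_1\le R\sqrt{\phi/A}=1/(mT)$.

Now replace the coordinate pairs by independent uniform pairs, in the order $j=m,\dots,1$. Each replacement changes the joint law by at most $1/(mT)$. □

**Proof (of Lemma 6):** We pass from $\hat K_{ij}$ to $K_{ij}$ in three steps.

First, condition on $y$ and all the $\alpha_s$. Then $\hat K_{ij}$ is an average of $T$ independent terms, with means $F_{ij}(\alpha_sy)$ and variances at most $1/(4\tau^2)$. Its expected distance from $\frac1T\sum_sF_{ij}(\alpha_sy)$ is at most $1/(2\tau\sqrt T)$.

Second,
$$\|\alpha_sy-G(\alpha_sw+\rho^{(s)})\|_\infty\le A\delta_0+m/R\le2m/R.$$
Since $F$ is periodic and $G$ has integer entries, Lemma 4 gives
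$$|F_{ij}(\alpha_sy)-F_{ij}(Gu^{(s)})|\le\frac{2m\sqrt q}{\tau^2R}\le\frac\varepsilon2.$$
This bound holds however the errors were chosen.

Third, let $Y_s=F_{ij}(Gu^{(s)})-K_{ij}$, so that $|Y_s|\le1/\tau$. For $s\ne s'$, the product $Y_sY_{s'}$ would have mean zero under the uniform law. By Lemma 7, $|\mathbb EY_sY_{s'}|\le1/(\tau^2T)$. The average of the $Y_s$ therefore has second moment at most $2/(\tau^2T)$.

The total expected error is at most $\varepsilon/2+(1/2+\sqrt2)/(\tau\sqrt T)\le\varepsilon$. □

## B. IMPLEMENTATION WITH AN NP ORACLE

**The filter.** A coset of $\Lambda$ is described by a circuit and a vector in $\{0,\dots,M-1\}^m$. Given this description, its closest point to $z$ is found by rounding. So $r(z)$ can be computed by binary search with an NP oracle, and the filter does this polynomially many times. The set $P$ is represented by the matrix $\hat K'$. Whether a given circuit is $t$-live can then be checked in polynomial time.

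Polynomially many bits suffice for the real numbers. On any unit cube, the nearest point of $\Lambda$ changes only across $2^{\mathrm{poly}(m)}$ hyperplanes, and the argument of $r$ includes Gaussian noise of scale $\tau$. Truncation therefore changes a nearest point with exponentially small probability. The same holds for the rounding to $\beta+\gamma\mathbb Z$. These failures are absorbed by running the algorithm with $\eta/2$.

**Bases and interpolating sets.** Each of $U_t$ and $W_t$ is spanned by Boolean functions with short, checkable descriptions. For $U_t$ these are $1$ and the nodes of depth at most $t$ in $t$-live circuits. For $W_t$ they are products of two basis functions of $U_{t-1}$.

Maintain such functions $f_1,\dots,f_k$ and bundles $X_1,\dots,X_k$ with $(f_i(X_j))$ nonsingular. Use the oracle to find the first function and bundle that extend this to a larger nonsingular matrix. If there are none, every spanning function agrees everywhere with its interpolant from $f_1,\dots,f_k$, so these form a basis.

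Each exchange in Lemma 2 is another NP search. There are at most $\log_2k!$ exchanges, since the determinant is a nonzero integer of absolute value at most $k!$. Finally, the coefficients $c_j(x)$ are obtained by evaluating the basis circuits at $x$ and solving a linear system, which needs no oracle.
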